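# Formation With Finite Packets: Data-Rate Limits of Predictable Control to Within a Constant Number of Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Cong, Zhou, Cheng, and Wang derived conditions on the data rate for second-order agents with bounded noises to hold a formation with a prescribed accuracy. Their argument addresses necessity and treats messages as unquantized. This article accounts for finite packets and proves bounds in both directions. We study predictable schemes, whose inputs are determined by the packets already delivered; they include every causal scheme whose inputs sum to zero. We first give a closed-form lower bound on the worst-case formation error. If a transmission lasts at least three sampling periods, an explicit design of coding, control, and transmit power meets this bound once the packets are lengthened by a number of bits that depends only on the dimension: 1, 3, and 6 bits in dimensions 1, 2, and 3. For such transmission times and identical agents on a line with nonzero velocity noise, we also find the exact constant of the quantization term in the limit of many agents and long packets. Finally, the constant-gap result is extended to arbitrary causal schemes that follow an uncontrolled leader over a directed network, up to a term due to the followers' own noises.

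## I. Introduction

### A. Motivation and Related Work

A formation held together by wireless links faces two opposing demands. A high data rate keeps the information about neighbors fresh, whereas a low data rate lets a link survive over a longer distance. Chen *et al.* [1] quantified this conflict for sampled double integrators with bounded noises. Their main result [1, Theorem 1 and Corollary 1] describes the feasible data rates by two inequalities, one for the links and one for the accuracy.

That result leaves two questions open. First, the inequalities are derived as requirements, and no controller is shown to attain the prescribed accuracy when they hold. Second, the round-off error is neglected, and the limit with source coding is mentioned there as unknown.

Other work on data rate versus performance falls into two classes:

- **Stochastic class:** For Gaussian plants with scalar input and output, the least average rate for a given stationary performance is known to within 1.254 bits [2]. Rate-cost bounds for vector plants are given in [3]. These results concern average costs and give no guaranteed position range.
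- **Worst-case class:** Volume lower bounds for plants with bounded disturbances are surveyed in [4]. For scalar plants, the optimal peak error under delay and quantization is known exactly [5]; see also [6], [7]. Recent work treats an $H_\infty$ cost, with bounds that match at high rate for scalar plants [8], and input-to-state stabilization [9].

For multi-agent systems (MASs), [10] studies the data rate needed for consensus. The $H^2$ coordination problem with zero net input is solved in [11] for delayed or sampled, but unquantized, exchanges.

To our knowledge, these results do not determine the packet length needed for a given worst-case position error of double integrators to within a constant. The obvious design does not achieve this. Quantizing all $2n$ state coordinates uniformly with $M$ bits leaves an error of order $2^{-M/(2n)}$, while we show that the correct order is $2^{-M/n}$.

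### B. Our Contributions

Let each packet carry $M$ bits and take $\tau$ sampling periods. The contributions are as follows:

- For predictable schemes and all $M,\tau$, we prove a necessary condition that strengthens that of [1, Corollary 1]. For $\tau\ge3$, it becomes sufficient after a shift of $M$ that depends only on the dimension (Theorem 1).
- For $\tau\ge 3$ and identical agents on a line with nonzero velocity noise, we prove a converse that goes beyond the volume bound. It shows that our design has the optimal constant as the number of agents and the packet length grow (Theorem 2).
- For $\tau\ge3$, we give an integrated design with explicit error bounds on any directed set of links (Theorem 3). With an uncontrolled leader, we remove the predictability assumption at the cost of an additive term in the followers' noises (Theorem 4).

For $\tau\in\{1,2\}$, our design has an additional error term, and we do not obtain a constant gap with bounded velocity errors.

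### C. Article Organization

Section II states the model and the problems. Section III derives the limits. Section IV presents the design and two examples, and Section V concludes. The longer proofs are in the appendices.

### D. Notation

The Euclidean norm, the closed ball, and the Minkowski sum are written $\|\cdot\|$, $\mathcal B[c,r]$, and $\oplus$. For a nonempty bounded $S\subset\mathbb R^n$, let $\operatorname{vr}(S)$ be the radius of the ball with the same volume as the closure of $S$. Then $\sup_{x\in S}\|x\|\ge\operatorname{vr}(S)$. The Brunn–Minkowski inequality for nonempty compact sets [12] reads
$$\operatorname{vr}(S_1\oplus S_2)\ge\operatorname{vr}(S_1)+\operatorname{vr}(S_2).\tag{1}$$

## II. System Model and Problem Description

### A. System Model

The dynamics and the channel are those of [1]. There are $N\ge2$ agents in $\mathbb R^n$ with sampling period $h$ and
$$p_{i,k+1}=p_{i,k}+hv_{i,k}+\tfrac{h^2}{2}u_{i,k}+w^p_{i,k},\qquad v_{i,k+1}=v_{i,k}+hu_{i,k}+w^v_{i,k}.\tag{2}$$
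Put $\omega_{i,k}=hw^v_{i,k}$. The noises are arbitrary subject to $\|w^p_{i,k}\|\le b_i$ and $\|\omega_{i,k}\|\le a_i$. In the notation of [1], $b_i=r_{w_p}(i)$ and $a_i=hr_{w_v}(i)$. All initial states are common knowledge, and each agent measures its own state exactly.

Frame $m$ consists of the steps $m\tau,\dots,(m+1)\tau-1$. At time $m\tau$, each agent broadcasts its *packet $m$*, which takes one of $2^M$ values. Its out-neighbors in a prescribed directed link set $\mathcal E$ decode the packet at time $(m+1)\tau$. The data rate is $\mu=M/(\tau h)$.

With transmit power $P_i$, the capacity at distance $D$ is
$$C_i(D)=B_w\log_2\big(1+P_i\,g_{d_0}(d_0/D)^\psi/W\big).$$
Here $B_w$ is the bandwidth, $W$ the noise power, $\psi$ the path loss exponent, and $g_{d_0}$ the gain at the reference distance $d_0$. Decoding succeeds if $\mu<C_i(D)$ at every step of the frame, that is, if the distance stays below
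$$R_i(\mu)=d_0\left(\frac{g_{d_0}P_i}{(2^{\mu/B_w}-1)W}\right)^{1/\psi}.\tag{3}$$

A *scheme* is a family of deterministic maps that give each agent's packets and inputs from its own states so far and the packets it has decoded on $\mathcal E$. The maps may be nonlinear and time-varying. The *transcript* $\mathcal T_m$ lists the packets of all agents with index at most $m$, and $\mathcal T_{-1}$ is empty.

**Definition 1 (Predictable Scheme).** A scheme is predictable if, for every $m$, all inputs in frame $m$ are determined by $\mathcal T_{m-1}$.

This formalizes the assumption of zero input uncertainty in [1, Corollary 1]. The protocol of [1] is predictable when its real-valued messages are regarded as packets.

**Lemma 1 (Product Structure).** (i) The noise sequences that produce a given $\mathcal T_m$ form a product $\mathcal W_1\times\dots\times\mathcal W_N$, where $\mathcal W_i$ constrains only the noises of agent $i$ before time $m\tau$. (ii) Every scheme with $\sum_iu_{i,k}=0$ for all $k$ and all noises is predictable.

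*Proof:* Run agent $i$ alone and feed it the packets listed in $\mathcal T_m$. Let $\mathcal W_i$ be the set of its noise sequences for which it emits its own listed packets. By induction on the packet index, the network produces $\mathcal T_m$ exactly when every agent's noise lies in its $\mathcal W_i$. This proves (i).

On this product, an input $u_{i,k}$ in frame $m+1$ depends only on the $i$th factor. If the inputs sum to zero, varying one factor at a time shows that each input is constant. ∎

Part (i) is the rectangle property from communication complexity [13]. A linear counterpart of (ii) is [11, Lemma 3.2].

### B. Problem Description

Let $\Delta_{i,j}=\Delta_i-\Delta_j$ be the desired relative positions, and let $\delta^p_{i,j,k}=p_{i,k}-p_{j,k}-\Delta_{i,j}$. With all packets on $\mathcal E$ delivered, the accuracy of a scheme is
$$\delta_{ij}=\sup_{\text{noises}}\ \limsup_{k\to\infty}\|\delta^p_{i,j,k}\|.$$
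The scheme is *stable* if the position and velocity formation errors are bounded uniformly in time and in the noises.

**Definition 2 (Feasible Pair).** Given the powers and an error bound $\delta_p$, the pair $(M,\tau)$ is feasible if some stable predictable scheme satisfies $\delta_{ij}\le\delta_p$ for all $i\ne j$, and $\|\Delta_{i,j}\|+\delta_{ij}<R_i(\mu)$ for all $(i,j)\in\mathcal E$.

As in [1], a link must thus be guaranteed for every steady-state configuration within the error bound.

**Problem 1 (Limits With Finite Packets).** Which pairs $(M,\tau)$ are feasible?

**Problem 2 (Integrated Design).** Which coder, controller, and transmit powers attain these limits?

## III. Analysis of Fundamental Limits of Data Rate

In this section, we bound the position range from below (Section III-A) and from above (Section III-B). We then derive the limits (Section III-C). The agent index is omitted when only one agent is involved.

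### A. Analysis of Position Range

Define the noise-driven motion by
$$z_{k+1}=z_k+\zeta_k+w^p_k,\qquad \zeta_{k+1}=\zeta_k+\omega_k,$$
with $z_k=\zeta_k=0$ for $k\le0$ and zero noises at negative times. Then $p_k-z_k$ depends only on the initial state and the inputs before time $k$. Each agent can compute its own $z_k$ and $\zeta_k$.

For real $t$, let $\Lambda_m(t)=z_{m\tau}+(t-m\tau)\zeta_{m\tau}$. For integers $m,s\ge0$, the difference
$$z_{m\tau+s}-\Lambda_m(m\tau+s)=\sum_{l=0}^{s-1}\big(w^p_{m\tau+s-1-l}+l\,\omega_{m\tau+s-1-l}\big)\tag{4}$$
ranges over $\mathcal B[0,\rho(s)]$, where, as in [1, Proposition 1],
$$\rho(s)=sb+\tfrac12s(s-1)a.$$

Fix a horizon $L=(d+1)\tau$ with an integer $d\ge1$. **Among the theorems, only Theorem 4 uses a horizon other than $L=2\tau$.** We call $y_m=\Lambda_m(m\tau+L)$ the *waypoint*. Define
$$G=\rho(L+\tau)-\rho(L),\qquad H=\tau b+\lfloor\tau^2/4\rfloor a\le G,$$
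$$r(M,\tau)=\rho(L)+G\nu+\tau^2a\nu^2,\qquad \nu=\frac1{2^{M/n}-1}.\tag{5}$$

**Proposition 1 (Size of the Position Range).** Fix any scheme and all noises before time $m_0\tau$. Let $m=m_0+T$ with $T\ge1$. There is a transcript $\mathcal T_m$ such that, for every $i$, the set $Y_i$ of values of $y_{i,m}$ compatible with $\mathcal T_m$ and the fixed noises is nonempty and satisfies
$$\operatorname{vr}(Y_i)\ge\sum_{l=1}^T2^{-lM/n}\big(G_i+(l-1)\tau^2a_i\big).$$
The right-hand side tends to $r_i(M,\tau)-\rho_i(L)$ as $T\to\infty$.

*Proof:* See Appendix A, which adapts the volume recursion of [4]. ∎

### B. Coding of the Waypoint

Let $\gamma_n(M)$ be the least radius for which $2^M$ balls cover the unit ball of $\mathbb R^n$. Suppose $\gamma_n(M)<1/2$, and set
$$q=\frac{G+H}{\gamma_n(M)^{-1}-2},\qquad \kappa=\frac{2\tau}{2L+\tau-1}\le\frac12.\tag{6}$$
Since $q=\gamma_n(M)(G+H+2q)$, there is a codebook of $2^M$ points such that every point of $\mathcal B[0,G+H+2q]$ is within $q$ of a codeword.

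Put $\hat y_m=\hat\xi_m=s_m=0$ for $m\le0$. For $m\ge1$, packet $m$ identifies a codeword $s_m$ nearest to $y_m-\hat y_{m-1}-\hat\xi_{m-1}$. The transmitter and the receivers then update
$$\hat y_m=\hat y_{m-1}+\hat\xi_{m-1}+s_m,\qquad \hat\xi_m=\hat\xi_{m-1}+\kappa s_m.\tag{7}$$
This is a predictive quantizer built on a classical $\alpha$–$\beta$ tracker [14]. The essential choices are the quantized variable $y_m$ and the gain $\kappa$. No separate velocity information is sent.

Let $\lambda_m(t)=\hat y_m+(t-m\tau-L)\hat\xi_m/\tau$, and define
$$\chi_k=\lambda_m(k+\tfrac12)\ \text{ for }\ (m-1)\tau+L<k\le m\tau+L,\qquad c_k=\tfrac12(\chi_{k-1}+\chi_k).\tag{8}$$
A sampled double integrator can follow the positions $c_k$ exactly, with velocities $(\chi_k-\chi_{k-1})/h$; see (12) below.

**Proposition 2 (Tracking Error).** Suppose $\gamma_n(M)<1/2$ and $\tau\ge3$. For all $k$ and all noises,
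$$\|z_k-c_k\|\le\bar r:=\rho(L)+q,\qquad \|\zeta_k-(\chi_k-\chi_{k-1})\|\le\bar r^{\,v}:=La+G+2H+4q.$$
For $\tau\in\{1,2\}$ and $L=2\tau$, the same holds with $\bar r$ increased by $\frac34(a+b)+\frac38q$.

*Proof:* See Appendix B. ∎

**Lemma 2 (Covering Overhead).** Let $\beta_1=1$, $\beta_2=3$, $\beta_3=6$, and $\beta_n=\lceil n\log_25\rceil$ for $n\ge4$. Then $\gamma_n(M+\beta_n)\le2^{-1-M/n}$ for all integers $M\ge1$.

*Proof:* Put $X=2^{1+M/n}>2$ and count balls of radius $1/X$. A maximal $1/X$-separated subset of the unit ball gives a covering by at most $(1+2X)^n\le5^n2^M$ balls. For $n=1$, $X$ intervals suffice.

A cubic grid gives a covering by $\lceil\sqrt nX\rceil^n$ balls. For $n=3$, this number is 125 when $M=1$, 216 when $M=2$, and at most $(2X)^3=2^{M+6}$ when $M\ge3$. For $n=2$ and $M=1$, it is 16.

For $n=2$ and $M\ge2$, translate a hexagonal tiling of circumradius $1/X$ uniformly at random. By Steiner's formula, the mean number of tiles that meet the unit disk is $\frac{2\pi}{3\sqrt3}X^2+\frac4{\sqrt3}X+1$. Since $X\ge4$, this is at most $2X^2=2^{M+3}$. ∎

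### C. Fundamental Limits of Data Rate

**Theorem 1 (Fundamental Limits With Finite Packets).** Let $L=2\tau$.

(i) For all $M,\tau\ge1$, every predictable scheme satisfies
$$\delta_{ij}\ge r_i(M,\tau)+r_j(M,\tau)\quad\text{for all }i\ne j.$$

(ii) If $\tau\ge3$ and $M>\beta_n$, there is a stable predictable scheme with
$$\delta_{ij}\le r_i(M-\beta_n,\tau)+r_j(M-\beta_n,\tau)\quad\text{for all }i\ne j.$$

Consequently, consider the conditions
$$\begin{aligned}R_i\big(\tfrac{M}{\tau h}\big)-\|\Delta_{i,j}\|-r_i(M',\tau)-r_j(M',\tau)&>0,&&(i,j)\in\mathcal E,\\ \delta_p-r_i(M',\tau)-r_j(M',\tau)&\ge0,&&i\ne j.\end{aligned}\tag{9}$$
With $M'=M$, they are necessary for $(M,\tau)$ to be feasible. With $M'=M-\beta_n\ge1$ and $\tau\ge3$, they are sufficient.

*Proof:* (i) Take the transcript $\mathcal T_m$ of Proposition 1. By predictability, it determines all inputs before time $k=(m+2)\tau$. By Lemma 1 and (4), $\delta^p_{i,j,k}$ then ranges over a translate of
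$$Y_i\oplus(-Y_j)\oplus\mathcal B[0,\rho_i(L)+\rho_j(L)].$$
By (1), some continuation of the fixed noises gives $\|\delta^p_{i,j,k}\|\ge r_i+r_j-o(1)$ as $T\to\infty$, where the $o(1)$ term does not depend on the fixed noises. Fix this continuation before time $k$, and repeat the construction for $T=1,2,\dots$. This yields a single noise sequence whose upper limit is at least $r_i+r_j$.

(ii) Put $M'=M-\beta_n$. Lemma 2 and $H\le G$ give
$$q\le\frac{G+H}{2(2^{M'/n}-1)}\le\frac G{2^{M'/n}-1}.$$
Hence $\bar r\le r(M',\tau)$. Theorem 3 below, which uses only Proposition 2, provides a stable predictable scheme with $\delta_{ij}\le\bar r_i+\bar r_j$. ∎

**Remark 1.** The conditions in [1, Corollary 1] contain $\rho_i(\tau-1)+\rho_j(2\tau-1)$ where (9) contains $r_i+r_j$. For $\tau\ge3$, Theorem 1 shows that the optimal accuracy tends to the larger value $\rho_i(2\tau)+\rho_j(2\tau)$ as $M\to\infty$. For nonzero noises, the excess over this value has exact order $2^{-M/n}$.

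**Remark 2.** Rogers [15] proved that, for $n\ge9$ and $X>1$, the unit ball is covered by at most $cn^{5/2}X^n$ balls of radius $1/X$, with $c$ an absolute constant. One may therefore also take $\beta_n=n+\frac52\log_2n+O(1)$.

Optimizing over both $M$ and $\tau$ gives the least data rate up to a universal factor.

**Corollary 1 (Least Data Rate).** Let the agents have identical noise radii with $a+b>0$, and let $\delta_p=2\rho(\sigma)$ for a real $\sigma\ge9$. The infimum $\mu^*$ of the data rates at which a stable predictable scheme attains $\max_{i\ne j}\delta_{ij}\le\delta_p$ satisfies
$$\frac n{h\sigma\ln2}\le\mu^*\le\frac{16n}{h\sigma}.$$

*Proof:* Expanding $\rho$ gives $\rho((2+\nu)\tau)=\rho(2\tau)+G\nu+\frac12\tau^2a\nu(\nu-1)\le r(M,\tau)$. Theorem 1(i) therefore requires
$$\sigma\ge(2+\nu)\tau\ge\frac\tau{1-2^{-M/n}}\ge\frac{n\tau}{M\ln2}.\tag{10}$$
Conversely, take $M=4n$ and $\tau=\lfloor\sigma/3\rfloor\ge\max\{3,\sigma/4\}$. Since $9^n$ balls of radius $1/4$ cover the unit ball, we have $q\le G$. Hence $\bar r\le\rho(3\tau)\le\delta_p/2$, and Theorem 3 applies. ∎

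The next theorem shows that, for a long platoon, the remaining gap is due to the volume bound.

**Theorem 2 (Sharp Constant on a Line).** Let $n=1$, $N\ge3$, $M\ge2$, $\tau\ge3$, and $L=2\tau$. Let the agents have identical noise radii with $a>0$. The infimum $\delta^*$ of $\max_{i\ne j}\delta_{ij}$ over stable predictable schemes satisfies
$$(1-\eta)\frac{2(G+H)}{2^M}\le\delta^*-2\rho(2\tau)\le\frac{2(G+H)}{2^M-2},\qquad \eta=\frac{G+2H}{(N-2)\tau^2a}.$$

*Proof:* See Appendix C. ∎

**Remark 3.** As $N,M\to\infty$, the quantity $2^M(\delta^*-2\rho(2\tau))$ tends to $2(G+H)$, whereas Theorem 1(i) gives only $2G$. Moreover, $H/G\to1$ as $a/b\to0$. The factor of two that corresponds to $\beta_1=1$ therefore cannot be reduced.

## IV. Integrated Design of Formation Control and Power Control

### A. Integrated Design

Let $L=2\tau$, and let every agent run the coder (7). Write $\bar p_0$, $\bar v_0$, and $\bar\Delta$ for the averages of $p_{i,0}$, $v_{i,0}$, and $\Delta_i$. Define nominal commands, known to all agents, by
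$$\phi^\circ_{i,-1}=p_{i,0}-\tfrac h2v_{i,0},\quad \phi^\circ_{i,0}=p_{i,0}+\tfrac h2v_{i,0},\quad \phi^\circ_{i,k}=\Delta_i-\bar\Delta+\bar p_0+(k+\tfrac12)h\bar v_0\ \ (k\ge1),$$
and put $p^\circ_{i,k}=\frac12(\phi^\circ_{i,k-1}+\phi^\circ_{i,k})$. Choose real weights $\pi_j$, with $\pi_j=0$ unless agent $j$ has a link to every other agent. The control law is
$$u_{i,k}=\frac{\phi_{i,k+1}-2\phi_{i,k}+\phi_{i,k-1}}{h^2},\qquad \phi_{i,k}=\phi^\circ_{i,k}-\chi_{i,k}+\sum_j\pi_j\chi_{j,k}.\tag{11}$$

**Theorem 3 (Integrated Design).** Let $\gamma_n(M)<1/2$, let $\mathcal E$ be any directed link set, and take $\bar r_i,\bar r^{\,v}_i$ from Proposition 2 for the given $\tau$. Suppose that the transmit powers satisfy, for all $k\ge0$ and $(i,j)\in\mathcal E$,
$$P_{i,k}>\frac{(2^{\mu/B_w}-1)W}{g_{d_0}}\left(\frac{\|p^\circ_{i,k}-p^\circ_{j,k}\|+\bar r_i+\bar r_j}{d_0}\right)^\psi.$$
Then (11) is stable and predictable, and every packet on $\mathcal E$ is decoded. For all $k\ge2$ and $i\neq j$,
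$$\|\delta^p_{i,j,k}\|\le\bar r_i+\bar r_j,\qquad h\|v_{i,k}-v_{j,k}\|\le\bar r^{\,v}_i+\bar r^{\,v}_j.$$
If $\mathcal E$ is complete and $\pi_j=1/N$, the inputs also sum to zero.

*Proof:* Consider first the run in which all packets on $\mathcal E$ are delivered. For $k$ in frame $m$, the values $\chi_{j,k-1},\chi_{j,k},\chi_{j,k+1}$ use only packets with index at most $m-1$. Thus (11) is implementable and predictable. Induction in (2) gives
$$p_{i,k}=z_{i,k}+\tfrac12(\phi_{i,k-1}+\phi_{i,k}),\qquad hv_{i,k}=\zeta_{i,k}+\phi_{i,k}-\phi_{i,k-1}.\tag{12}$$
Therefore
$$p_{i,k}-p_{j,k}=p^\circ_{i,k}-p^\circ_{j,k}+(z_{i,k}-c_{i,k})-(z_{j,k}-c_{j,k}).$$
For $k\ge2$, the nominal relative position is $\Delta_{i,j}$ and the nominal relative velocity is zero. Both error bounds now follow from (12) and Proposition 2.

The last identity and the power condition also give $\mu<C_i(\|p_{i,k}-p_{j,k}\|)$ on every link at every $k\ge0$. By induction on the frames, the actual run coincides with the one considered. Finally, for uniform weights, $\sum_i\phi_{i,k}=N(\bar p_0+(k+\frac12)h\bar v_0)$ for all $k\ge-1$. Its second difference vanishes. ∎

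**Remark 4.** With all-to-all reception, which is the setting of [1, Section III-C], Lemma 1(ii) and Theorem 3 show that Theorem 1 also holds for the class of all schemes with zero net input. In that case (11) has the diagonal-plus-rank-one form found in [11]. If no agent reaches all others, then $\pi=0$. The formation then follows the nominal trajectory, and the packets serve only to tell the neighbors the position range.

### B. Following an Uncontrolled Leader

When the formation must follow a drifting leader, communication is indispensable and predictability need not be assumed.

**Theorem 4 (Arbitrary Causal Schemes).** Let $u_{1,k}=0$ for all $k$. Suppose that every agent is reachable from agent 1 in $\mathcal E$ and that all packets on $\mathcal E$ are delivered. Let $d$ be the largest hop distance from agent 1, and let $L=(d+1)\tau$.

(i) Every scheme satisfies $\max_{j\ne1}\delta_{1j}\ge r_1(M,\tau)$.

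(ii) If $\tau\ge3$ and $M>\beta_n$, there is a stable scheme with
$$\delta_{1j}\le r_1(M-\beta_n,\tau)+\tfrac32b_j+\tfrac14a_j\quad\text{for all }j\ne1.$$

*Proof:* See Appendix D. ∎

**Remark 5.** Some restriction, such as predictability or an uncontrolled agent, is needed for the accuracy to depend on $\tau$ in this way. Otherwise, every agent can track its nominal trajectory with the local feedback of Appendix D. This gives $\delta_{ij}\le\frac32(b_i+b_j)+\frac14(a_i+a_j)$ without any communication.

### C. Numerical Examples

We evaluate the bounds on two planar examples of [1]. Both have $h=0.05$ s and $\delta_p=3$ m. The channel has $B_w=10^6$ Hz, $W=2.6\times10^{-4}$ W, $d_0=1$ m, $g_{d_0}=(16\pi)^{-2}$, and $\psi=2$.

The illustration of [1, Corollary 1] has $b=0.5$ m, $a=0.025$ m, a longest link of 16 m, a power of 1 W, and $M=512$. It reports 5.12 kbps, that is, $\tau=2$, as feasible. However, Theorem 1(i) gives $\delta_{ij}\ge2\rho(4)=4.3$ m for all $\tau\ge2$, and for $\tau=1$ the radius (3) is only 14.62 m. Thus no pair with $M=512$ is feasible in the sense of Definition 2.

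Short packets restore feasibility. For $\tau=1$ and $M=10$, a $32\times32$ grid gives $q<0.051$ m. Theorem 3 then guarantees an error below 2.98 m at 200 bps, with a steady-state power of 33 mW.

The six-vehicle example of [1] has $b=0.15$ m and $a=0.0075$ m, and uses 5.12 kbps. For $\tau=3$ and $M=6$, an $8\times8$ grid guarantees an error below 2.62 m at 40 bps. Conversely, $\sigma<8.44$ here, so the first inequality in (10) forces $\tau\le4$ and $M\ge\tau$. The least data rate of a stable predictable scheme therefore lies between 20 and 40 bps.

## V. Conclusion

For predictable schemes with $\tau\ge3$, we have determined the packet length needed for a given formation accuracy to within a constant that depends only on the dimension. The design sends one quantized waypoint per packet, and its constant is asymptotically optimal for long platoons of identical agents with nonzero velocity noise. Three questions remain open: a constant gap for stable schemes with $\tau\in\{1,2\}$, the exact constant for $n\ge2$, and the optimal accuracy under zero net input on sparse graphs.

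## Appendix A: Proof of Proposition 1

Let $t=m\tau+L$ and $\theta=2^{-M/n}$. We choose the packets one index at a time. For $m_0\le m'\le m$, let $S_{i,m'}$ be the set of values of $\Lambda_{i,m'}(t)$ compatible with $\mathcal T_{m'}$ and the fixed noises. Then $S_{i,m_0}$ is a point and $S_{i,m}=Y_i$.

Suppose $\mathcal T_{m'}$ has been chosen, with $m'<m$. By Lemma 1, it does not constrain the noises in frame $m'$. The increment $\Lambda_{i,m'+1}(t)-\Lambda_{i,m'}(t)$ depends only on these noises. It ranges over the centered ball of radius
$$g_i=\rho_i(t-m'\tau)-\rho_i(t-(m'+1)\tau)=G_i+(m-m'-1)\tau^2a_i.$$
Hence $\Lambda_{i,m'+1}(t)$ ranges over $S_{i,m'}\oplus\mathcal B[0,g_i]$.

Given $\mathcal T_{m'}$, the next packet of agent $i$ is a function of its own noises. Its values cover this range by at most $2^M$ sets, whose closures cover the closure of the range. Choose an attainable value whose set has the largest volume radius. By (1),
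$$\operatorname{vr}(S_{i,m'+1})\ge\theta\big(\operatorname{vr}(S_{i,m'})+g_i\big).$$
By Lemma 1, these choices can be made for all agents simultaneously. Iterating proves the bound. The limit follows from $\sum_{l\ge1}\theta^l=\nu$ and $\sum_{l\ge1}(l-1)\theta^l=\nu^2$. ∎

## Appendix B: Proof of Proposition 2

*Step 1: Coding errors.* Put $\xi_m=\tau\zeta_{m\tau}$. Then $y_m=y_{m-1}+\xi_{m-1}+F_m$ and $\xi_m=\xi_{m-1}+V_m$, where
$$F_m=\sum_{l=0}^{\tau-1}\big(w^p_{m\tau-1-l}+(L+l)\omega_{m\tau-1-l}\big),\qquad V_m=\tau\sum_{l=0}^{\tau-1}\omega_{m\tau-1-l}.\tag{13}$$
We have $\|F_m\|\le G$. In $U_m=F_m-V_m/\kappa$, the coefficient of $\omega_{m\tau-1-l}$ is $l-\frac{\tau-1}2$. The absolute values of these coefficients sum to $\lfloor\tau^2/4\rfloor$, so $\|U_m\|\le H$.

Let $e_m=y_m-\hat y_m$ and $f_m=\xi_m-\hat\xi_m-\kappa e_m$. The input of the quantizer is
$$s_m+e_m=(1+\kappa)e_{m-1}+f_{m-1}+F_m.\tag{14}$$
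Substitution into (7) gives
$$f_m=(1-\kappa)f_{m-1}-\kappa^2e_{m-1}-\kappa U_m.\tag{15}$$
We claim that
$$\|e_m\|\le q,\qquad\|f_m\|\le H+\kappa q.\tag{16}$$
Both errors vanish for $m\le0$. If (16) holds at $m-1$, then (14) has norm at most $G+H+(1+2\kappa)q\le G+H+2q$. Hence $\|e_m\|\le q$ and $\|s_m\|\le G+H+3q$. By (15), $\|f_m\|\le(1-\kappa)(H+\kappa q)+\kappa^2q+\kappa H=H+\kappa q$, which proves the claim.

For $t=m\tau+L-x\tau$ with any real $x$, the definitions give
$$\begin{aligned}(\Lambda_m-\lambda_m)(t)&=(1-\kappa x)e_m-xf_m,\\ (\Lambda_m-\Lambda_{m-1})(t)&=F_m-xV_m,\\ (\lambda_m-\lambda_{m-1})(t)&=(1-\kappa x)s_m.\end{aligned}\tag{17}$$

*Step 2: Reduction.* Write $k=m\tau+L-l$ with $0\le l\le\tau-1$, and put $J=b+(L-\tau/2)a$. Then $H\le\tau J$, and
$$\rho(L)-\rho(L-l)=l\big(b+(L-\tfrac{l+1}2)a\big)\ge lJ.$$
By (4), $\|z_k-\Lambda_m(k)\|\le\rho(L-l)$. For $\tau\ge3$, it therefore suffices to prove
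$$\|\Lambda_m(k)-c_k\|\le q+lJ.\tag{18}$$

*Step 3: The case $l\le\tau-2$.* Here $\chi_{k-1}$ and $\chi_k$ use the same packet, so $c_k=\lambda_m(k)$. With $x=l/\tau$, (16) and (17) bound the left-hand side of (18) by
$$(1-\kappa x)q+x(H+\kappa q)=q+xH\le q+lJ.$$

*Step 4: The case $l=\tau-1$.* Now $2c_k=\lambda_{m-1}(k-\frac12)+\lambda_m(k+\frac12)$. Put $\varepsilon=1/(2\tau)$, $x=1-3\varepsilon$, and $D_m=F_m-(1-\varepsilon)V_m$. By (13), $\|D_m\|\le\tau J$. Since $\Lambda_m$ is affine, (17) gives
$$2(\Lambda_m(k)-c_k)=D_m+(1+\kappa\varepsilon)e_{m-1}+\varepsilon f_{m-1}+(1-\kappa x)e_m-xf_m.$$
Eliminate $f_m$ by (15), and put $A=(1-\kappa)x-\varepsilon$. The right-hand side becomes
$$D_m+\kappa xU_m+(1-\kappa x)e_m+(1+\kappa\varepsilon+\kappa^2x)e_{m-1}-Af_{m-1}.\tag{19}$$

For $\tau\ge3$, we have $\frac12\le x<1$ and $A\ge\frac14-\frac16>0$. Apply the triangle inequality and (16). The coefficient of $q$ is $(1-\kappa x)+(1+\kappa\varepsilon+\kappa^2x)+\kappa A=2$. The coefficient of $H$ is $\kappa x+A=(\tau-2)/\tau$. The norm of (19) is thus at most $\tau J+(\tau-2)J+2q$, which proves (18).

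For $\tau=2$ and $L=4$, we have $\kappa=\frac49$, $x=\frac14$, and $A=-\frac19$. Using $|A|$ in place of $A$ adds $\frac19(H+\kappa q)$ to (18), where $H=2b+a$. This is at most $\frac34(a+b)+\frac38q$.

For $\tau=1$ and $L=2$, (19) equals
$$\tfrac34w^p_{m-1}+\tfrac32\omega_{m-1}+\tfrac54e_m+\tfrac98e_{m-1}+\tfrac34f_{m-1}.$$
Since $H=b$ and $\kappa=\frac12$, half its norm is at most $q+\frac34(a+b)+\frac38q$.

*Step 5: Velocity.* By (8) and (17), $\chi_k-\chi_{k-1}$ equals $\hat\xi_m/\tau$, plus $(1-\kappa(1-\varepsilon))s_m$ when $l=\tau-1$. Moreover, $\|\zeta_k-\xi_m/\tau\|\le La$, $\|\xi_m-\hat\xi_m\|\le H+q$, and $\|s_m\|\le G+H+3q$. The sum of these three bounds is $\bar r^{\,v}$. ∎

## Appendix C: Proof of Theorem 2

The upper bound is Theorem 3 with $\gamma_1(M)=2^{-M}$. If $\eta\ge1$, the lower bound follows from Theorem 1(i). Otherwise, fix a predictable scheme and a number $\ell$ with
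$$0<\ell<(1-\eta)(G+H)2^{-M}.$$

*Step 1: Noise patterns.* Consider two patterns for the frame in (13). The pattern $w^-$ has $w^p=-b$ and $\omega_{m\tau-1-l}=-a\operatorname{sgn}(l-\frac{\tau-1}2)$, and gives $(F,V)=(-H,0)$. The pattern $w^+$ has $w^p=b$ and $\omega=a$, and gives $(F,V)=(G,\tau^2a)$. For $\alpha\in[\eta,1]$, the admissible pattern $w(\alpha)=(1-\alpha)w^-+\alpha w^+$ gives
$$F=-H+\alpha(G+H),\qquad V=\alpha\tau^2a.$$

*Step 2: Indistinguishable pairs.* Fix all noises before some frame boundary. Over the next $N-1$ frames, we build a transcript and keep, for each agent, an ordered pair of its noise histories compatible with that transcript. Initially, both equal the fixed history.

In each round, form two families of candidates for each agent. The first extends its first history by $w(\alpha)$, and the second extends its second history by $-w(\alpha)$, for $\alpha\in[\eta,1]$. Each candidate determines the agent's next packet. In each family, the new waypoints fill an interval of length $(1-\eta)(G+H)$.

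Call the agent *exposed* in this round if two candidates give the same packet and waypoints more than $2\ell$ apart. In that case, keep these two as its new pair.

If the agent is not exposed, some packet value occurs in both families. Otherwise, one family would use at most $2^{M-1}$ values. Its interval would then be covered by $2^{M-1}$ sets of diameter at most $2\ell$, contrary to the choice of $\ell$. Keep one candidate from each family with a common packet, in the same order.

By Lemma 1, the packets so chosen for all agents extend the transcript.

*Step 3: Every agent is exposed.* Suppose that an agent is never exposed. Let $\tilde y_t$ and $\tilde\xi_t$ be the differences of $y$ and $\xi$ between its first and second histories after round $t$. Then $|\tilde y_t|\le2\ell$ and $\tilde\xi_0=0$. By Step 1,
$$\tilde\xi_t\ge\tilde\xi_{t-1}+2\eta\tau^2a,\qquad \tilde y_t-\tilde y_{t-1}\ge\tilde\xi_{t-1}-2H.$$
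At $t=N-1$, this gives
$$4\ell\ge2(N-2)\eta\tau^2a-2H=2(G+H),$$
which contradicts the choice of $\ell$.

*Step 4: Two agents are exposed together.* There are $N$ agents and $N-1$ rounds. Hence two agents $i,j$ are exposed at the same packet index $m$. By Lemma 1, all combinations of their retained histories give the same $\mathcal T_m$, and thus the same inputs before time $k=(m+2)\tau$.

By (4), suitable later noises produce two values of $\delta^p_{i,j,k}$ more than $4\ell+4\rho(2\tau)$ apart. One of them exceeds $2\ell+2\rho(2\tau)$ in absolute value. Fix the corresponding noises before time $k$ and repeat the construction. Some pair $(i,j)$ occurs infinitely often, so $\delta_{ij}\ge2\ell+2\rho(2\tau)$. Letting $\ell$ increase to its bound completes the proof. ∎

## Appendix D: Proof of Theorem 4

(i) Restrict the followers' noises to zero. Consider a follower at hop distance $e\ge1$ from agent 1. Its in-neighbors are at distance at least $e-1$. By induction on $m$, its packet $m$ and its inputs in frame $m$ are therefore determined by the leader's packets with index at most $m-e$.

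In particular, for a follower $j$ at distance $d$, the position at time $m\tau+L$ is determined by $\mathcal T_m$. Apply Proposition 1 with zero noise radii for the followers. Since the leader has no input, $\delta^p_{1,j,m\tau+L}$ ranges over a translate of $Y_1\oplus\mathcal B[0,\rho_1(L)]$. The repetition argument of Theorem 1(i) gives $\delta_{1j}\ge r_1(M,\tau)$.

(ii) The leader runs the coder (7), and the followers relay its packets along a shortest-path tree. Every follower has packet $m$ by time $(m+d)\tau$, so it knows $\chi_{1,k+1}$ at time $k$.

Define $\phi^\circ_{j,k}$ as in Section IV-A, with $p_{1,0},v_{1,0},\Delta_1$ in place of the averages. Follower $j$ applies the first equation of (11) with
$$\phi_{j,k}=\phi^\circ_{j,k}+\chi_{1,k}-\big(z_{j,k-1}+\tfrac32\zeta_{j,k-1}\big).$$
The last term is its local feedback. By (12), for $k\ge2$,
$$\delta^p_{j,1,k}=(c_{1,k}-z_{1,k})+w^p_{j,k-1}+\tfrac12w^p_{j,k-2}+\tfrac14\omega_{j,k-2},$$
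$$h(v_{j,k}-v_{1,k})=(\chi_{1,k}-\chi_{1,k-1}-\zeta_{1,k})+\omega_{j,k-1}-w^p_{j,k-2}-\tfrac12\omega_{j,k-2}.$$
Proposition 2 bounds both expressions, and $\bar r_1\le r_1(M-\beta_n,\tau)$ as in the proof of Theorem 1(ii). The errors between followers are bounded by the triangle inequality, so the scheme is stable. ∎
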